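# Depth-Independent Privacy for Adaptive Histograms via Induction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An adaptive histogram keeps subdividing a region for as long as its noisy population count reaches a threshold $b$. The main theorem of *Synthetic Data via Differential Privacy* [1] says that discarding $t \ge b + (\ln 2)/\epsilon$ records at each subdivision makes this process $2\epsilon$-differentially private, however deep it runs.

We prove the theorem for $b \ge 0$ by a short induction on the size of the data set, which examines a single call of the algorithm. The induction also covers infinite outputs and the noisy counts returned at the leaves, and with those counts the constant $2\epsilon$ is exact. An appendix extends it to all $b \ge -t$, the range in which the original calculation is valid, and shows that some lower bound on $b$ is necessary.

## 1. INTRODUCTION

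Suppose that an agency wants to publish a map of where people live, finely resolved in cities and coarsely elsewhere. It can count a region with noise, split the region if the count is large, and repeat on the pieces. Each person then takes part in one count per level, so the obvious privacy bound grows with the number of levels.

The improved adaptive histogram of [1] avoids this growth by throwing away a few records at every split. Our observation is that the discarded records also supply the proof. Each recursive call on a nonempty data set passes down strictly less data, so we can use induction on the data even though the recursion has no depth limit.

### 1.1 Related Work

The algorithm and its guarantee are from [1, Theorem 3]. That proof factors the probability of an output tree over its nodes and isolates the path on which two neighboring inputs disagree. Writing $p_x$ for the probability of splitting at count $x$, it then invokes the monotonicity of $p_{x+1}/p_x$, bounds each log-ratio by an average over a window of $t$ counts, and checks that the windows are disjoint. Finally it extends the sum to all counts from $-t$ upward, telescopes, and evaluates the result. The calculation accounts for the shape of the tree. Charging separately for the leaf counts would give $3\epsilon$.

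The simplest later analysis that we know is that of PrivTree, by Zhang, Xiao and Xie [6], which subtracts a depth-dependent bias from the counts and discards nothing. Their argument transfers to the algorithm of [1]. It also factors the output probability and isolates a path. A separate lemma [6, Lemma 3.1] shows that the log-ratio decays exponentially above the threshold, and the losses along the path are summed as a geometric series. Ghazi et al. [3] adapt PrivTree to heavy hitters, and Lebeda and Wu [4] give different mechanisms with optimal error for heavy hitters on trees.

We use ideas from this work, although we assume none of its results. That skipping records preserves a difference of one record is observed in [1], as is the asymmetry between insertion and deletion. The geometric allotment of the privacy budget is the idea of [6], and our estimate (5) is a one-line derivation of the bound in their lemma. Our treatment of disjoint parts is the usual parallel composition argument [1, 2, 5].

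### 1.2 Contributions

Our contribution is the proof in Section 3, which is simpler than the earlier arguments in two ways.

First, it is local. It never computes the probability of a tree or follows a path through one. For the same reason it needs no limiting argument for infinite trees, and no second analysis for the leaf counts.

Second, it needs no analysis of the function $\log(p_{x+1}/p_x)$, or even a formula for $p_x$. The monotonicity, averaging and telescoping of [1], and the lemma of [6], are replaced by the fact that an interval of length one has probability at most the largest density on it.

### 1.3 Overview of Techniques

We strengthen the theorem so that it can be proved by induction. If the data can pay for $j$ full discounts, we show that inserting a record raises probabilities by a factor of at most $\exp((2-2^{-j})\epsilon)$. The recursive calls then leave at least $2\cdot 2^{-j}\epsilon$ of the budget unspent, and the current test may use half of that. For $j=0$ the recursive calls see no data. For $j\ge1$ the test passes with probability at least $1/2$, so a small additive change in that probability is also a small relative change.

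### 1.4 Paper Outline

Section 2 gives the definitions and the algorithm, Section 3 proves the theorem, and Section 4 concludes. The appendices are not used in the proof. Appendix A treats other discount functions, and Appendix B treats smaller discounts and negative thresholds.

## 2. TECHNICAL PRELIMINARIES

The domain carries a fixed hierarchy, in which each region is partitioned into finitely many subregions. A data set is a finite collection of records. So that "the first $t$ records" has a meaning, records are listed in an order fixed in advance, for instance by identifier. Adding a record therefore inserts it somewhere in the list and leaves the order of the others unchanged.

### 2.1 Differential Privacy

We write $M(A)$ for the output distribution of an algorithm $M$ on input $A$. For measures, $\mu\le\nu$ means that $\mu(S)\le\nu(S)$ for every event $S$. Such inequalities can be added. They are also preserved by taking the product of both sides with a common measure, as one sees by integrating over sections.

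**Definition 1.** *An algorithm $M$ is $\epsilon$-differentially private if $M(A)\le e^{\epsilon|A\Delta B|}M(B)$ for all data sets $A$ and $B$.*

Any two data sets are joined by $|A\Delta B|$ insertions and deletions. It is therefore enough to compare $M(A)$ and $M(B)$, in both directions, when $A$ is $B$ with one record inserted.

Let $Z$ have the Laplace density $\frac{\epsilon}{2}e^{-\epsilon|z|}$, and let $\Lambda_n$ be the distribution of the noisy count $n+Z$. A unit shift changes the density by a factor of at most $e^{\epsilon}$, which gives the basic guarantee of [2]:

$$e^{-\epsilon}\Lambda_n \;\le\; \Lambda_{n+1} \;\le\; e^{\epsilon}\Lambda_n. \tag{1}$$

Put $p_n=\Pr[n+Z\ge b]$ and $q_n=1-p_n$. Since $p_n$ increases with $n$, (1) gives

$$p_n\le p_{n+1}\le e^{\epsilon}p_n, \qquad e^{-\epsilon}q_n\le q_{n+1}\le q_n. \tag{2}$$

### 2.2 Adaptive Histograms

Figure 1 restates the algorithm of [1], with threshold $b$ and integer discount $t$. All noise variables are independent copies of $Z$.

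```
Histogram(region, L)
  if |L| + noise < b:
      stop: return the region, labeled with |L| + fresh noise
  else:
      delete the first t records of L (all of them, if |L| < t)
      split the rest by subregion into L_1, ..., L_k
      return Histogram(subregion i, L_i) for i = 1, ..., k
```

*Figure 1: The improved adaptive histogram of [1].*

The output is a tree of regions, possibly infinite, with a real number at each leaf. We denote its distribution by $M(L)$, leaving the region implicit. Conditioning on the first test expresses it as a *stop term* plus a *split term*:

$$M(L)\;=\;q_{|L|}\,\Lambda_{|L|}\;+\;p_{|L|}\;M(L_1)\otimes\cdots\otimes M(L_k). \tag{3}$$

Here a tree consisting of one leaf is identified with its label, and any other tree with its tuple of subtrees.

## 3. PRIVACY OF IMPROVED ADAPTIVE HISTOGRAMS

**Theorem 1.** *Let $\epsilon>0$ and $b\ge0$, and let $t\ge b+(\ln 2)/\epsilon$ be an integer. The algorithm of Figure 1, including its leaf counts, is $2\epsilon$-differentially private.*

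**Proof.** Let $A$ be $B$ with one record inserted, and put $n=|B|$ and $j=\lfloor n/t\rfloor$. We show by strong induction on $j$, for all regions at once, that

$$e^{-2\epsilon}\,M(B)\;\le\;M(A)\;\le\;e^{(2-2^{-j})\epsilon}\,M(B). \tag{4}$$

It suffices to check these bounds for each term of (3). The stop terms satisfy them for every $j$, because (1) and (2) give

$$e^{-2\epsilon}q_n\Lambda_n\;\le\;q_{n+1}\Lambda_{n+1}\;\le\;e^{\epsilon}q_n\Lambda_n.$$

If $j=0$, the deletion empties both lists. The split terms then differ only by the factor $p_{n+1}/p_n$, which lies in $[1,e^{\epsilon}]$ by (2).

If $j\ge1$, then after the deletion $A$ still has exactly one extra record. This is the inserted record if it survives, and the $t$-th record of $B$ otherwise. Hence the parts agree except for one pair $A_i,B_i$, where $A_i$ is $B_i$ with one record inserted and $|B_i|\le n-t$. By induction,

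$$e^{-2\epsilon}\,M(B_i)\;\le\;M(A_i)\;\le\;e^{(2-2\cdot2^{-j})\epsilon}\,M(B_i),$$

and the other factors of the two products are identical. As $p_n\le p_{n+1}$, it remains to show that $p_{n+1}\le e^{2^{-j}\epsilon}p_n$. We have $n-b\ge j(t-b)\ge j(\ln2)/\epsilon$. Thus $p_n\ge1/2$, and

$$p_{n+1}-p_n\;=\;\Pr[\,b-n-1\le Z<b-n\,]\;\le\;\tfrac{\epsilon}{2}\,e^{-\epsilon(n-b)}\;\le\;2^{-j}\epsilon\,p_n. \tag{5}$$

The inequality $1+x\le e^x$ completes the induction. □

**Remark:** With the leaf counts, the constant $2\epsilon$ cannot be lowered. Take $n\ge b$, and let $S$ be the event that the first call stops and reports a count of at most $n$. Then $M(B)(S)=q_n/2$, while $M(A)(S)=e^{-\epsilon}q_n\cdot e^{-\epsilon}/2$.

**Remark:** Publishing only the regions is a function of the output, so it has the same guarantee. A call may also be forced to stop, at the bottom of a finite hierarchy for example, since its output distribution $\Lambda_{|L|}$ satisfies (4) by (1). A second pass that recounts the *undiscounted* data is a separate measurement and is charged separately, as in [1].

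## 4. CONCLUSIONS / FUTURE DIRECTIONS

The depth-independent guarantee of [1] follows from inspecting one call, once the statement records how much of the budget a small data set leaves unspent. It would be interesting to see which other recursive private algorithms can be analyzed by induction on their data in this way.

## APPENDIX

## A. GENERALIZED DISCOUNTING

Appendix A of [1] allows the deletion step to be replaced by a *stable $t$-discount function* $T$. Such a function preserves the number of records, but may leave some of them at an internal region, where they belong to no subregion. In its output, each subregion of a region with $m$ records has at most $\max(m-t,0)$ records. Stability means that $|T(A)\Delta T(B)|\le|A\Delta B|$. As in that definition, we consider whole records and not fractional weights.

**Corollary 2.** *Under the hypotheses of Theorem 1, the guarantee still holds when the deletion step is replaced by a stable $t$-discount function.*

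**Proof.** The data sets $T(A)$ and $T(B)$ have sizes $n+1$ and $n$, and their symmetric difference has size at most one. So $T(A)$ is $T(B)$ with one record added. If $j=0$, all parts of both are empty. If $j\ge1$, the parts agree except for at most one pair, in which $A_i$ has one extra record and $|B_i|\le n-t$. These are the only properties of the deletion step used in Section 3. (If all parts agree, the two products are equal and the induction hypothesis is not needed.) □

## B. OTHER THRESHOLDS AND DISCOUNTS

The threshold recommended in [1] is at least $(\ln k)/\epsilon$, where $k$ is the branching factor, and so falls under Theorem 1. The theorem there states no lower bound on $b$. However, its proof evaluates $p_{-t}$ as $e^{-\epsilon(t+b)}/2$, which requires $b\ge-t$. Our induction covers this whole range, and for positive thresholds it permits a smaller discount.

**Theorem 3.** *Let $\epsilon>0$ and let $t$ be a positive integer. The algorithm of Figure 1, including its leaf counts, is $2\epsilon$-differentially private in each of these cases:*

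*(a) $b\ge0$ and $e^{\epsilon t}\ge1+e^{\epsilon b}$;*

*(b) $-t\le b<0$ and $t\ge b+(\ln2)/\epsilon$.*

**Proof.** The lower bound in (4) used no relation between $b$ and $t$. For the upper bound, suppose that $c_0,c_1,\ldots\ge0$ satisfy

$$q_{n+1}\Lambda_{n+1}\le e^{c_0}q_n\Lambda_n \qquad\text{and}\qquad p_{n+1}\le e^{c_j}p_n$$

for all $n\ge0$, where $j=\lfloor n/t\rfloor$. The induction of Section 3, with $c_j$ in place of $2^{-j}\epsilon$, gives $M(A)\le e^{c_0+\cdots+c_j}M(B)$. We therefore need such numbers with sum at most $2\epsilon$.

Put $u=e^{\epsilon b}$ and $s=e^{-\epsilon t}$. Whenever $n\ge b$, the first inequality of (5) gives $p_{n+1}-p_n\le\epsilon us^j/2$.

In case (a) we have $t>b$, so $n>b$ and $p_n\ge1/2$ when $j\ge1$. Take $c_0=\epsilon$, and $c_j=\epsilon us^j$ for $j\ge1$. The sum is

$$\epsilon\left(1+\frac{e^{\epsilon b}}{e^{\epsilon t}-1}\right)\le2\epsilon.$$

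In case (b) every count exceeds $b$, so $q_n=ue^{-\epsilon n}/2$. Hence $q_{n+1}\Lambda_{n+1}\le q_n\Lambda_n$ and $p_n\ge1-u/2$. We may take $c_j=\epsilon us^j/(2-u)$ for all $j\ge0$, with sum

$$\frac{\epsilon u}{(2-u)(1-s)}.$$

The hypotheses say that $s\le u<1$ and $s\le1/(2u)$. If $u\le2/3$, the bound $s\le u$ makes the sum at most $3\epsilon/2$. If $u>2/3$, the bound $s\le1/(2u)$ makes it at most $2\epsilon u^2/((2-u)(2u-1))$. This is at most $2\epsilon$, because

$$(2-u)(2u-1)-u^2=(3u-2)(1-u)\ge0. \qquad\square$$

At $b=(\ln k)/\epsilon$, case (a) lowers the required discount from $\ln(2k)/\epsilon$ to $\ln(k+1)/\epsilon$.

**Remark:** The condition $t\ge b+(\ln2)/\epsilon$ does not suffice without a lower bound on $b$. Take $\epsilon=1/10$, $t=1$ and $b=1-10\ln2$. Let $B$ and $A$ consist of $m$ and $m+1$ records that follow one branch of an infinite hierarchy. Consider the event that the first $m+1$ regions on that branch all split. Its probabilities under $A$ and $B$ have ratio $p_{m+1}/p_0$. As $m$ grows, this tends to $1/(1-e^{\epsilon}/4)>4/3>e^{2\epsilon}$.
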